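\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}

\title{Finding Relevant Points in Three Dimensions\\ in Truly Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training point for nearest-neighbor classification is \emph{relevant} when its Voronoi cell shares a wall with a cell of another class. The algorithms of Eppstein (SOSA 2022) and Flores-Velazco (ESA 2022) reduced the time for finding the $k$ relevant points among $n$ points of $\R^3$ to $O(nk\log k)$. In the worst case, this is no faster than building the whole Voronoi diagram in quadratic time. We give an exact randomized algorithm with expected time $O(nk^{1-\varepsilon})$, and hence $O(n^{2-\varepsilon})$, for an absolute constant $\varepsilon>0$. Its analysis rests on a structural theorem: the edges of every simple four-dimensional polytope with $n$ facets can be covered by $n^{2-\Omega(1)}$ of its two-dimensional faces.
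\end{abstract}

\section{Introduction}

A nearest-neighbor classifier stores $n$ distinct labeled points and answers each query with the label of the closest one. A stored point is \emph{relevant} if deleting it would alter some answers. Equivalently, its Voronoi cell shares a \emph{wall}, a face of codimension one, with a cell of another class. All other points can be deleted together without changing the classifier~\cite{Epp}. It is therefore useful to find the relevant points, preferably in less time than it takes to construct the Voronoi diagram.

Three is the lowest dimension in which that diagram can be large. If half of the points lie on each of two skew lines, it has $\Theta(n^2)$ quadrilateral walls. Output-sensitive algorithms avoid this cost when the number $k$ of relevant points is small. However, they work by listing the neighbors of each relevant point, and when $k$ is proportional to $n$ there may be quadratically many neighbors to list.

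The example of two skew lines has a simple description in spite of its size. Its quadrilaterals form a grid, whose lines are the boundaries of only $O(n)$ other walls, and one row of the grid shows what every other row contains. In this paper we prove that every three-dimensional Voronoi diagram of nearly quadratic size consists mostly of such grids. We use this fact to find the relevant points without visiting most of the diagram.

\subsection{New results}

We allow any number of classes (at least two) and arbitrary degeneracies, and work in the real RAM model. We view the Voronoi diagram as the boundary of a four-dimensional polytope, and call the two-dimensional faces of this polytope walls. A \emph{cover} is a set of walls that together contain every edge. For two classes, and large $k$, our algorithm has the following outline.

\begin{algorithm}[relevant points in three dimensions]
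\label{alg:main}
~\\[-3ex]
\begin{enumerate}
\item Lift the training points to halfspaces in $\R^4$, perturbed so that their intersection is a simple polytope.
\item Construct the intersection of a random sample of the halfspaces, and use its grids to find a small cover of the full polytope.
\item Cut the boundaries of the walls in the cover into short arcs, and link two arcs whenever they are opposite sides of a strip of quadrilaterals.
\item Traverse one arc from each connected component of linked arcs, and deduce which facets have a neighbor of the other class.
\end{enumerate}
\end{algorithm}

Throughout, $\gamma=10^{-6}$, and $\tO$ hides factors polylogarithmic in $n$. We prove the following results.

\begin{itemize}
\item The relevant points of any $n$ training points in $\R^3$ can be found in expected time $O(n^{2-8\varepsilon})$, where $\varepsilon=10^{-8}$ (\cref{thm:worst}). The output is always correct.
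\item As a consequence, they can be found in expected time $O(nk^{1-\varepsilon})$ (\cref{thm:sensitive}).
\item Every simple four-dimensional polytope with $n$ facets has a cover of size $\tO(n^{2-\gamma})$ (\cref{thm:cover}).
\end{itemize}

We have not optimized the exponents, and the savings are far too small to matter in practice. Their significance is that the problem is polynomially easier than constructing the Voronoi diagram. Our methods are specific to three-dimensional training sets, and we do not improve the known bounds in higher dimensions.

\subsection{Related work}

Clarkson~\cite{Cla} found the relevant points in any fixed dimension in time $O(\min(n^3,kn^2\log n))$, and Bremner et al.~\cite{Bre} solved the planar problem in time $O(n\log k)$. Eppstein~\cite{Epp} obtained time $O(n^2+k^2n)$ in any fixed dimension, and expected time $O((n\log n)^{4/3}+kn\log k)$ in three dimensions. Flores-Velazco~\cite{Flo} showed that the minimum spanning tree used by Eppstein is unnecessary, removing the first term from each bound. In three dimensions one can also construct the Voronoi diagram, in $O(n^2)$ time or in time nearly linear in its size~\cite{CSY}. We know of no previous algorithm for relevant points in $\R^3$ with worst-case time $o(n^2)$. The different problem of finding a smallest subset that defines the same classifier is NP-hard already in the plane~\cite{RW}.

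Our structural theorem is related to Erickson's question of how many non-simplicial facets a four-dimensional polytope can have~\cite{Eri}. Nevo, Santos, and Wilson~\cite{NSW} constructed simple four-dimensional polytopes with $n$ facets and $\Theta(n^{3/2})$ triangular walls. By \cref{lem:cover-grid} below, their covers have size $\Omega(n^{3/2})$. The same authors obtained quadratic examples for topological spheres, by carving many thin diagonal strips out of the grid defined by two skew lines. Our proof can be read as showing that a polytope with no small cover would contain a similar pattern, and that convexity forbids it. We also use standard methods of random sampling~\cite{CS,HW}, simplicial partitions~\cite{MatP}, and shallow cuttings~\cite{MatR}.

\section{Preliminaries}

\subsection{Voronoi diagrams and polytopes}

A \emph{constraint} is an affine function on $\R^4$. For a set $U$ of constraints, $P(U)$ is the polyhedron on which they are all nonnegative. We work with a set $S$ of $n$ constraints in \emph{general position}: any four have independent gradients, and no five have a common zero. We assume that $P(S)$ is nonempty and that a five-element subset $S_0$ defines a simplex. Then $P(S)$ is a simple polytope.

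We name faces by the constraints that vanish on them: a facet $a$, a wall $ab$, an edge $abc$. We also call this edge the \emph{side} $c$ of the wall $ab$. The \emph{list} $L(Z)$ of a point or simplex $Z$ is the set of members of $S$ that are nonpositive somewhere on $Z$. The list of a simplex is the union of the lists of its vertices.

Every class contains a relevant point, so the classes can be numbered with $O(\log k)$ bits. Each bit divides the training points into two classes, red and blue. A point is relevant exactly when it is relevant for one of these divisions. Since the colors can be exchanged, it is enough to find the relevant blue points of a two-class instance.

Lift each training point $p$ to the constraint $f_p(\xi,\zeta)=\zeta-2p\cdot\xi+|p|^2$, where $\xi\in\R^3$ and $\zeta\in\R$. On the hyperplane $f_p=0$ we have $f_q=|\xi-q|^2-|\xi-p|^2$. Let $\epsilon_1,\epsilon_2,\epsilon_3>0$ be sufficiently small, chosen in this order. Add five constraints defining a simplex around the origin, scaled by $1/\epsilon_1$. Add $\epsilon_2$ to every red constraint. Finally, add $\epsilon_3(i,i^2,i^3,i^4,1)$ to the coefficient vector of the $i$th constraint. The resulting set $S$ is in general position, because each determinant in question is a polynomial in $\epsilon_3$ with a nonzero Vandermonde leading coefficient. As usual, the three parameters are handled symbolically~\cite{EC}.

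\begin{lemma}
\label{lem:lift}
A blue point is relevant if and only if its facet of $P(S)$ shares a wall with a red facet.
\end{lemma}

\begin{proof}
Suppose that a blue point $p$ shares a Voronoi wall with a red point $q$. The hyperplane $f_p=0$ contains a point at which all other lifted functions are positive. It also contains a point, just beyond the wall, at which $f_q$ is negative and the rest are positive. Such points still exist after the perturbation, and the segment between them crosses a wall shared by the facets of $p$ and $q$.

Conversely, take a point of such a wall, and pass to a limit as $\epsilon_3\to0$. At the limit $f_p=0$, every blue function is nonnegative, and $f_q=-\epsilon_2<0$. Thus the Voronoi cell of $p$ is strictly smaller than its cell among the blue points alone. One of its walls must therefore be shared with a red point.
\end{proof}

\subsection{Sampling, partitions, and queries}

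We use the following known facts.

\begin{enumerate}
\item[(F1)] An intersection of $m$ halfspaces has $O(m)$ faces in dimension at most three, and $O(m^2)$ faces in dimension four~\cite{McM}. If bounded, it has a triangulation of the same order of size. In three dimensions it can be constructed in $O(m\log m)$ time.

\item[(F2)] Let $U'$ include each member of $U\subseteq S$ independently with probability $\pi$. With probability at least $1-n^{-10}$, at every point of $P(U')$ only $O(\pi^{-1}\log n)$ members of $U$ are nonpositive~\cite{HW}.

\item[(F3)] Among $m$ constraints in general position, for $\alpha\ge1$, only $O(m^2\alpha)$ triples have a common zero at which at most $\alpha$ of the constraints are negative. If $R$ consists of $S_0$ and $r$ random members of $S$, then $P(R)$ and the lists of its vertices can be constructed in expected time $O(nr)$~\cite{CS}.

\item[(F4)] For $1\le g\le n/2$, the set $S$ can be divided into at most $g$ \emph{parts}, each of size $O(n/g)$, so that every list of size at most $n/g^{1/4}$ meets $O(g^{3/4})$ parts. Indeed, the partition theorem~\cite{MatP} divides the points polar to the constraints into parts of size $\Theta(n/g)$, with each hyperplane crossing the convex hulls of $O(g^{3/4})$ parts. A list corresponds to a union of at most five halfspaces, and a list of this size contains only $O(g^{3/4})$ whole parts.

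\item[(F5)] For fixed $\eta>0$ and $m\le M\le m^2$, an intersection of $m$ halfspaces in $\R^4$ can be preprocessed in time $O(M^{1+\eta})$ to answer two kinds of \emph{query} in time $O(m^{1+\eta}/\sqrt M)$: minimizing a linear function, and finding where a ray leaves the intersection~\cite{AM,MatL}.
\end{enumerate}

One query, minimizing a sum of constraints, tests whether they define a face and finds a vertex of that face. One query also suffices to move from a vertex to a specified neighbor.

\subsection{Grids}

Suppose that some walls of a four-dimensional polytope are \emph{marked}, and that on each marked wall between one and five vertices are designated as \emph{anchors}. A vertex is \emph{regular} if it lies on exactly four facets and they can be named $a,a',b,b'$ so that its marked walls are exactly $aa'$ and $bb'$. A \emph{square} is an unmarked quadrilateral wall whose vertices are all regular. A regular vertex is \emph{flat} if it is not an anchor and its four unmarked walls are squares. These squares then form a $2\times2$ array, whose middle lines follow the boundaries of the two marked walls.

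A flat vertex is \emph{$r$-deep} if we meet only flat vertices whenever we walk from it for at most $r$ steps along a marked wall, turn onto the other marked wall, and continue for at most $r$ steps.

\begin{lemma}
\label{lem:patch}
An $r$-deep vertex is the center of a \emph{patch of radius $r$}: a $(2r+1)\times(2r+1)$ array of distinct flat vertices, whose unit cells are squares and whose rows and columns follow marked walls. If at most $N$ vertices of squares are not flat, then $O(r^2N)$ vertices of squares are not $r$-deep.
\end{lemma}

\begin{proof}
Follow one marked wall in both directions to obtain the middle row, and erect a column at each of its vertices. By induction on the height, consecutive columns bound a strip of squares. This gives the array. No row or column repeats a vertex, because its wall contains an anchor. The wall of a row and the wall of a column share only one vertex. If two positions held the same vertex, their rows would therefore follow the same wall, as would their columns, and some row or column would repeat a vertex.

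If a vertex of a square is not $r$-deep, then one of its walks reaches a first non-flat vertex, which also belongs to a square. There are $O(r^2N)$ possibilities for the reversal of this walk.
\end{proof}

\begin{lemma}
\label{lem:cover-grid}
If the marked walls of a simple polytope form a cover $E$, then $O(|E|)$ edges lie on more than one marked wall, and $O(|E|)$ vertices are not flat.
\end{lemma}

\begin{proof}
Two walls through an edge belong to a common facet, and the adjacency graph of the marked walls of a facet is planar. This proves the first claim. A vertex is regular if each of its edges lies on exactly one marked wall, so $O(|E|)$ vertices are irregular.

Let there be $V$ vertices, and hence $2V$ edges. By Euler's formula there are at least $V$ walls. The unmarked ones have $4V+O(|E|)$ sides in total, so the sum over unmarked walls of the number of sides minus four is at most $O(|E|)$. If all vertices of an unmarked wall $ab$ are regular, then its sides lie alternately on marked walls of $a$ and of $b$, so it is not a triangle. Thus there are $O(|E|)$ unmarked triangles. It follows that the unmarked walls other than squares have $O(|E|)$ vertices in total.
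\end{proof}

The \emph{greedy cover} $E(U)$ of $P(U)$ is obtained by choosing a maximal family of edges, no two on the same wall, and taking all walls through these edges. The choices are made by a fixed rule, so that the result depends only on $U$.

\section{Correctness}

We now give the steps of \cref{alg:main} in detail. Their correctness does not depend on the structural theorem or on the random choices.

\subsection{All edges are covered}

Set $t=n^{1/4}$ and $h=\lceil n^{\gamma/4}\rceil$.

\begin{algorithm}[finding a cover]
\label{alg:cover}
~\\[-3ex]
\begin{enumerate}
\item Let $R$ contain $S_0$, and each other constraint independently with probability $1/t$. Construct $P(R)$ and the lists of its vertices, and mark the walls of $E(R)$. Choose a \emph{base vertex} in every wall and facet. Use the base vertices of marked walls as anchors, and call a vertex \emph{deep} if it is $10h$-deep.

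\item Divide the vertices of each marked wall into \emph{runs} of between $h$ and $2h$ consecutive vertices, using a single run for a shorter wall. For a run $\sigma$, let $W(\sigma)$ consist of the constraints that are nonpositive at every vertex of $\sigma$, together with the lists of the base vertices of its wall and of the two facets containing that wall. For a flat vertex $v$ in runs $\sigma$ and $\sigma'$, let $N(v)=L(v)\setminus(W(\sigma)\cup W(\sigma'))$.

\item For each \emph{flag}, consisting of an edge in a wall in a facet, let $\Lambda$ be the union of the lists of the endpoints of the edge and the base vertices of the wall and facet.
\begin{enumerate}
\item If an endpoint is not deep, output all pairs from $\Lambda$.
\item Otherwise, choose a square containing the edge, using the wall of the flag if it is unmarked. For each vertex $v$ of this square, output all pairs in $N(v)\times\Lambda$.
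\end{enumerate}

\item For each square with a deep vertex, and each pair of its opposite sides, collect the at most four runs on the marked walls of those sides that contain vertices of the square. For each distinct collection, output all pairs from the union of its sets $W(\sigma)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:covers}
For every edge $abc$ of $P(S)$, \cref{alg:cover} outputs one of the pairs $ab$, $ac$, and $bc$.
\end{lemma}

\begin{proof}
Fix an interior point of $P(S)$. It spans a simplex with the four vertices associated with each flag, and these simplices cover $P(R)$. One of them meets the edge $abc$. For its flag, $a,b,c\in\Lambda$.

We are done in case (a), and in case (b) if one of these constraints belongs to $N(v)$ for a vertex $v$ of the chosen square. Otherwise, each belongs to $W(\sigma)$ for a run through a vertex of that square. For the lists of the two base vertices, this holds because the wall of the flag is either marked or the square itself, and its facet contains a marked wall through each endpoint of the edge. Step 4 divides the runs through the vertices of the square into two collections, and one collection accounts for two of the three constraints.
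\end{proof}

\subsection{Exactly the relevant points are found}

For a facet $a$ of $P(S)$, let $\Gamma_a$ be its three-dimensional polar polytope with respect to an interior point. This polytope is simplicial, and its vertices correspond to the neighbors of $a$. We call a vertex $b$ of $\Gamma_a$ marked if the wall $ab$ is marked. Set $\lambda=n^{\gamma/8}$.

\begin{algorithm}[finding facets with red neighbors]
\label{alg:arcs}
~\\[-3ex]
\begin{enumerate}
\item Mark the pairs output by \cref{alg:cover} that are walls of $P(S)$. Find the edges that lie on two of these walls, and also mark all walls through their endpoints.

\item Sample each constraint independently with probability $1/\lambda$, and construct the facets of the sampled constraints. On a marked wall with at least three sampled sides, an \emph{arc} is the possibly empty sequence of sides between two consecutive sampled sides, its \emph{ends}. Traverse the whole boundary of every other marked wall.

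\item For each facet $a$, construct the convex hull $H_a$ of the vertices of $\Gamma_a$ that are marked or sampled. Link an arc of $aa'$ to an arc of another wall $aa''$ if they have the same ends $b,b'$, neither end is marked in $\Gamma_a$, and $a'bb'$ and $a''bb'$ are faces of $H_a$.

\item Traverse one arc in each connected component of linked arcs. If it has a red side, record this for every arc in the component.

\item Report each blue facet having a marked wall that is shared with a red facet or has a red side.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:two-marked}
After step 1, every unmarked vertex of $\Gamma_a$ has at least two marked neighbors.
\end{lemma}

\begin{proof}
Suppose that a triangular face $bb'b''$ of $\Gamma_a$ initially has no marked vertex. By \cref{lem:covers}, the walls $bb'$, $bb''$, and $b'b''$ are marked. Step 1 then finds the edge $bb'b''$ and marks all walls through its endpoint $abb'b''$. Thus every face of $\Gamma_a$ ends up with a marked vertex. In the cycle of neighbors of an unmarked vertex, every edge has a marked endpoint, which requires at least two marked neighbors.
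\end{proof}

\begin{lemma}
\label{lem:twins}
Linked arcs have the same sequence of sides, all unmarked in the polytope $\Gamma_a$ used to link them.
\end{lemma}

\begin{proof}
Draw the graphs of $\Gamma_a$ and $H_a$ on a sphere, by projecting from a point inside $H_a$. Every edge of $\Gamma_a$ between vertices of $H_a$ is an edge of $H_a$. In particular, the cycle $a'ba''b'$ belongs to both drawings. It bounds the disk formed by the triangles $a'bb'$ and $a''bb'$. The interior of this disk contains no marked or sampled vertex, and no edge $a'a''$. By \cref{lem:two-marked}, every vertex of $\Gamma_a$ inside it is adjacent to both $a'$ and $a''$. These vertices, in order from $b$ to $b'$, are the sides of both arcs.
\end{proof}

\begin{theorem}
\label{thm:correct}
\cref{alg:arcs} reports exactly the facets of the relevant blue points.
\end{theorem}

\begin{proof}
By \cref{lem:two-marked}, the neighbors of a facet are the facets with which it shares a marked wall, together with the sides of its marked walls. By \cref{lem:twins}, the algorithm determines correctly whether any of these is red. Now apply \cref{lem:lift}.
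\end{proof}

\section{Small covers exist}

Let $T$ be a family of edges of $P(S)$, no two on the same wall. We regard its members as triples of constraints, so that any two constraints belong to at most one triple. Our goal is to prove that $|T|=\tO(n^2/K)$, where $K=n^\gamma$. By partitioning $S$ randomly into sets $A,B,C$ and losing a constant factor, we may assume that each triple has the form $\tau=(a,b,c)\in A\times B\times C$. We take $n$ large, ignore rounding, and set
\[
w=K^{15},\qquad D=K^{46},\qquad \rho=K^{93},\qquad s=K^{100},\qquad g=K^{2400}.
\]

We will first pass to regions in which suitable subsets of $A$ and $B$ form a grid. In that grid, the triples containing a typical $c$ trace a thin strip that follows neither a row nor a column. We then show that convexity prevents many such strips from running side by side.

\subsection{Dividing the triples into blocks}

A \emph{block} consists of a simplex $\Delta$, sets $X\subseteq A$ and $Y\subseteq B$ of sizes $x$ and $y$, and some triples with $a\in X$ and $b\in Y$. A \emph{fault} of the block is a set of four constraints, three from one of $X,Y$ and one from the other, with a common zero in the interior of $\Delta$.

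\begin{lemma}
\label{lem:blocks}
All but $\tO(n^2/K)$ triples can be distributed among blocks, with $\sum xy=\tO(n^2)$, so that each block has $x,y\ge Ks$ and the following properties.
\begin{enumerate}
\item[(B1)] The simplex $\Delta$ contains $\tO(\rho^2)$ simplices with disjoint interiors, its \emph{children}. Each triple $\tau$ is assigned a child $\delta(\tau)$ that meets its edge.
\item[(B2)] Each list $L(\delta(\tau))$ has at most $K^6x/\rho$ members of $X$ and $K^6y/\rho$ members of $Y$.
\item[(B3)] There are numbers $m_c\ge0$ with $\sum_c m_c\le xy$ such that at most $K^6m_c/\rho$ triples containing $c$ are assigned to any one child.
\item[(B4)] For each triple $(a,b,c)$, the constraints $a$ and $c$ occur together in the lists of at most $K$ children. The same holds for $b$ and $c$.
\item[(B5)] At most $x^3y/s^5$ faults have three members in $X$, and at most $xy^3/s^5$ have three members in $Y$.
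\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_j=n/\rho^j$ for $0\le j\le5000$. We first build a hierarchy in which level $j$ consists of $\tO(\rho^{2j})$ simplices that cover $P(S)$, have disjoint interiors, and have lists of size at most $t_j$. Level $0$ is $P(S_0)$. To refine a simplex of level $j$, use (F2) to choose $\tO(\rho)$ members of its list such that every point of the simplex satisfying them has a list of size at most $t_{j+1}/5$. Triangulate the set of these points, using (F1). At each level the squared sizes of the lists sum to $\tO(n^2)$.

Divide $S$ into parts by (F4). For each triple $\tau=(a,b,c)$, choose nested simplices $\Delta_j$, one at each level, containing a point of its edge. Let $x_j$ count the members of $A\cap L(\Delta_j)$ in the part of $a$, and let $y_j$ count the members of $B\cap L(\Delta_j)$ in the part of $b$. Let $m_j$ count the triples of $T$ that have the same $c$, the same two parts, and the same $\Delta_j$ as $\tau$. All three numbers are at most $t_j$. Discard $\tau$ if, for some $j\ge7$,
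\begin{enumerate}
\item[(i)] $a$ and $c$, or $b$ and $c$, occur together in more than $K$ lists of level $j$;
\item[(ii)] $x_j$ or $y_j$ is less than $t_j/(Kg^{3/4})$, or $m_j$ is less than $t_j/(Kg^2)$; or
\item[(iii)] one of $x_j,y_j,m_j$ is less than $1/(K\rho)$ times its value at level $j-1$.
\end{enumerate}
Only $\tO(n^2/K)$ pairs satisfy (i), and each belongs to at most one triple. For (ii) and (iii), fix a simplex of level $j$. Since $\rho^7\ge g^{1/4}$, its list meets $O(g^{3/4})$ parts. Hence the conditions on $x_j$ hold for $O(t_j/K)$ constraints $a$, each in at most $t_j$ triples assigned to the simplex, and similarly for $y_j$. The conditions on $m_j$ hold for $O(t_j/K)$ triples for each of at most $t_j$ constraints $c$. In total we discard $\tO(n^2/K)$ triples.

For a remaining triple, consider the sequences $\log_K(x_j/t_j)$, $\log_K(y_j/t_j)$, and $\log_K(m_j/t_j)$, for $7\le j\le5000$. Each stays in $[-4801,0]$ and falls by at most $1$ in each of its $4993$ steps. It can therefore rise by more than $6$ in at most $(4801+4993)/7<1400$ steps. Choose a step, from $j$ to $j+1$, in which none of the three does so. Put the triple into the block of level $j$ with $\Delta=\Delta_j$ and with $X,Y$ the sets counted by $x_j,y_j$, and let $\delta(\tau)=\Delta_{j+1}$. This gives (B1)--(B4), with $m_c=m_j$, as well as the bounds on $x$, $y$, and $\sum xy$.

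For (B5), fix $j$ and consider the blocks with $\alpha\le x<2\alpha$, where $\alpha\ge t_j/(Kg^{3/4})$. At the common zero of a fault with three members in $X$, at most $2\alpha$ members of $A$ from their part are negative. By (F3) there are $O(g(n/g)^2\alpha)$ choices of these three members, over all such blocks. Each choice defines a line. On that line, the fourth member of any fault is nonpositive at one of the two extreme fault points, whose lists have size at most $t_j$. So there are $O(n^2\alpha t_j/g)$ faults of this kind, each belonging to one block of level $j$. The blocks with more than $x^3y/s^5$ of them satisfy
\[
\sum xy=O\left(\frac{s^5}{\alpha^2}\cdot\frac{n^2\alpha t_j}{g}\right)=O\left(\frac{n^2Ks^5}{g^{1/4}}\right)=O(n^2/K).
\]
A block has at most $xy$ triples. We may therefore discard these blocks, for every $j$ and each of $O(\log n)$ ranges of $x$, and do the same with $X$ and $Y$ exchanged.
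\end{proof}

\subsection{Finding a grid in a block}

Fix a block. It remains to show that it has $\tO(xy/K)$ triples.

\begin{lemma}
\label{lem:sample}
There are sets $X'\subseteq X$ and $Y'\subseteq Y$, of size $O(s)$, with the following properties, where $Q=\Delta\cap P(X'\cup Y')$.
\begin{enumerate}
\item[(a)] Each list $L(\delta(\tau))$ has $O(K^{13})$ members of $X'\cup Y'$.
\item[(b)] At each point of $Q$, only $\tO(x/s)$ members of $X$ and $\tO(y/s)$ members of $Y$ are nonpositive.
\item[(c)] The set $X'\cup Y'$ contains no fault.
\item[(d)] For all but $O(xy/K)$ triples $(a,b,c)$, we have $a\notin X'$ and $b\notin Y'$, and $X'\cup Y'\cup\{a,b\}$ contains no fault.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample the members of $X$ with probability $s/x$ and those of $Y$ with probability $s/y$, independently. The size bounds and (a) hold with high probability by (B2) and Chernoff bounds, and (b) does by (F2). By (B5), the expected number of faults in the sample is at most $2/s$. Also by (B5), the expected number of pairs $(a,b)$ that complete a fault with two or three sampled members is $O(xy/s^2)$. Finally, only $O(s(x+y))=O(xy/K)$ pairs have a sampled member. By Markov's inequality, all the properties hold together with positive probability.
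\end{proof}

Discard the exceptional triples in (d). By (b), any simplex contained in $Q$, of any dimension, contains a common zero of $a$ and $b$ for only $\tO(xy/s^2)$ triples. Call a subset of $Q$ \emph{negligible} if it is covered by $\tO(s^2/K)$ such simplices. We can afford to discard the triples for which $a$ and $b$ have a common zero in a negligible set. In particular we may assume that $Q$ is four-dimensional, since otherwise all of $Q$ is negligible.

We consider only walls of $Q$ that meet the interior of $\Delta$, and allow only vertices in that interior to be regular. Mark the \emph{$X$-walls}, defined by two members of $X'$, and the \emph{$Y$-walls}, defined by two members of $Y'$. Call the other walls \emph{mixed}. By (c), every vertex of a mixed wall is regular or lies on $\partial\Delta$. For each marked wall and each facet of $\Delta$, choose as an anchor a vertex of the wall closest to the hyperplane of that facet.

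\begin{lemma}
\label{lem:block-grid}
The mixed walls that are not squares have $O(s)$ vertices in total, and $O(s)$ vertices of squares are not flat.
\end{lemma}

\begin{proof}
By (F1), $Q$ has $O(s)$ vertices on $\partial\Delta$, so $O(s)$ walls meet $\partial\Delta$. We first show that only $O(s)$ other marked walls have a regular vertex.

Let $aa'$ be such an $X$-wall. Because there are no faults, all its sides belong to $Y'$. It is therefore the whole section by $a'=0$ of the polytope $G=\Delta\cap P(Y')\cap\{a=0\}$. Again because there are no faults, every vertex of $G$ lies on $\partial\Delta$. The cap $G\cap\{a'\le0\}$ contains a vertex of $G$, so it meets a facet $F$ of $\Delta$. As the wall avoids $F$, the cap contains all of $G\cap F$. The caps of two such walls $aa'$ and $aa''$ are disjoint. Otherwise, a segment from a common point to the wall $aa'$, on which $a''>0$, would meet the wall $aa''$ at a point with $a'\le0$. So each $a$ has at most five such walls. The same argument applies to $Y$-walls.

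For a mixed wall $ab$, with $a\in X'$, let $i$ count the $X$-walls with which it shares a side having a regular endpoint. It has at most $2i$ regular vertices. If it avoids $\partial\Delta$, then its sides alternate between $X'$ and $Y'$, and it has exactly $2i\ge4$ vertices. Within the facet $a$, these adjacencies form a simple bipartite planar graph, with at most twice as many edges as vertices. Summing over facets gives $\sum(i-2)\le O(s)$, where the sum is over all mixed walls. Only $O(s)$ terms are negative, so the walls with $i\ge3$ have $\sum i=O(s)$. This proves the first claim. The second follows because only $O(s)$ anchors are regular.
\end{proof}

\subsection{An obstruction from convexity}

Let $u=aa'bb'$ be a flat vertex of $Q$, with $a,a'\in X'$. We say that a constraint $c$ \emph{dips toward $b$ at $u$} if its minimum over the wall $aa'$ is negative and is attained at a vertex other than $u$, which can be reached from $u$ by following the boundary of the wall, starting along side $b$ and visiting only flat vertices.

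\begin{lemma}
\label{lem:obstruction}
Let $u$ and $u'$ be flat vertices of a $Y$-wall $bb'$. If $c$ and $c'$ both dip toward $b$ at $u$ and both dip toward $b'$ at $u'$, then they are both negative at some point of $\Delta\cap P(X')\cap\{b=b'=0\}$.
\end{lemma}

\begin{proof}
Consider any path $u_0,\dots,u_r$ of flat vertices on an $X$-wall, with $r\ge1$. Name its incident sides $b_0,\dots,b_{r+1}$, so that $b_i$ and $b_{i+1}$ meet at $u_i$. Working in the plane of the wall, delete $b_1,\dots,b_r$ from the sides defining it. Every anchor keeps both of its sides, and so still minimizes the corresponding constraint of $\Delta$. The enlarged polygon therefore lies in $\Delta$. In particular it is bounded, so the path turns through an angle less than $\pi$, and $b_0$ and $b_{r+1}$ meet at a new vertex $z^*$.

No member of $X'$ is negative at $z^*$, since it would vanish between $u_0$ and $z^*$ and create a fault. Thus the triangle $u_0z^*u_r$ lies in $\Delta\cap P(X')$. Let $z$ be the point where the lines of $b_1$ and $b_{r+1}$ meet, on the side $z^*u_r$ of this triangle. At both $z$ and $z^*$, all of $b_1,\dots,b_{r+1}$ are nonpositive. A constraint $c$ whose minimum over the wall is at $u_i$ has the form $c(u_i)+\alpha b_i+\beta b_{i+1}$ in this plane, with $\alpha,\beta\ge0$. If $i\ge1$ and $c(u_i)<0$, it is therefore negative at both $z$ and $z^*$.

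Apply this construction at $u$, with $b_0=b'$ and $b_1=b$, to a path containing the minimizers of $c$ and $c'$. Its point $z$ has $b=0$ and $b'>0$. Apply it also at $u'$, with $b_0=b$ and $b_1=b'$. Its point $z^*$ has $b=0$ and $b'<0$. Both points belong to the convex set $\Delta\cap P(X')\cap\{c<0,\ c'<0\}$, and the segment between them contains the required point.
\end{proof}

\subsection{Counting the triples}

In patches of $Q$, we let rows follow $X$-walls and columns follow $Y$-walls.

\begin{lemma}
\label{lem:thin}
After discarding $\tO(xy/K)$ triples of the block, we can assign to each remaining triple $\tau=(a,b,c)$ a $10D$-deep vertex $v(\tau)$ so that the following hold.
\begin{enumerate}
\item[(a)] Each vertex is assigned to $\tO(xy/s^2)$ triples.
\item[(b)] The constraint $c$ is negative at $v(\tau)$. In each of the four directions from $v(\tau)$, it is positive at some vertex within $w$ steps.
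\item[(c)] At most $K^7m_c/\rho$ triples containing $c$ are assigned to vertices within $4D$ steps of $v(\tau)$ in its row. The same holds for its column.
\end{enumerate}
\end{lemma}

\begin{proof}
The polygon $Q\cap\delta(\tau)\cap\{a=b=0\}$, possibly degenerate, contains a zero of $c$ by (B1). Choose a vertex $z$ of it with $c(z)\le0$. By \cref{lem:sample}(a) and (F1), each set $Q\cap\partial\delta(\tau)$ has $O(K^{13})$ vertices and is covered by $O(K^{13})$ simplices. Since $\rho^2K^{13}=s^2/K$, the union of these sets is negligible. So we may assume that $z$ is interior to $\delta(\tau)$. Then two members of $X'\cup Y'$ vanish at $z$, one from each set by \cref{lem:sample}(d). Thus $z$ lies on a mixed wall, and $c(z)<0$ by general position.

By \cref{lem:block-grid} we may assume that this wall is a square. Let $v(\tau)$ be one of its vertices at which $c<0$; this choice gives (a). By \cref{lem:patch}, and because $sD^2\le s^2/K$, we may assume that $v(\tau)$ is $10D$-deep. Only $O(K^{13})$ squares meet $\partial\delta(\tau)$, since each contains a vertex of $Q\cap\partial\delta(\tau)$. These squares and the squares touching them form a negligible set. We may therefore also assume that all four squares at $v(\tau)$ lie in the interior of $\delta(\tau)$. Call the vertices assigned to the triples that now remain \emph{occupied}, and label each with the child containing it. By \cref{lem:sample}(a), each label occurs $O(K^{13})$ times on any marked wall.

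The zero set of $a$ crosses the square containing $z$. It cannot meet a side that lies on an $X$-wall, because that would create a fault. It therefore crosses both sides that lie on $Y$-walls, and by induction crosses every square in the same horizontal strip of the patch. Consequently, $a$ belongs to the list of the label of every occupied vertex within $4D$ steps of $v(\tau)$ in its row. By (B4), those of these vertices at which $c\le0$ have at most $K$ distinct labels. The same argument, with $b$ in place of $a$, applies to the column. Together with (B3), this proves (c).

It also shows that $c\le0$ at no more than $J$ occupied vertices in this part of the row or column, where $J=O(K^{14})$. So (b) holds if there are more than $J$ occupied vertices within $w$ steps of $v(\tau)$ in every direction. Divide the boundaries of the $O(s)$ marked walls having regular vertices into $O(s^2/w+s)$ paths of at most $w$ vertices. On each path, only the first and last $J+1$ occupied vertices can fail this condition along that wall. There are $O(Js^2/w)=O(s^2/K)$ such vertices, and by (a) we may discard their triples.
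\end{proof}

\begin{lemma}
\label{lem:count}
The block has $\tO(xy/K)$ triples.
\end{lemma}

\begin{proof}
Fix $c$, and consider the patches of radius $D$ centered at the vertices assigned to its remaining triples. Choose a maximal family of these patches with no shared vertices.

We claim that the family has size $O(s/D)$. Suppose it has at least two members. The vertices of $Q$ with $c<0$ induce a connected subgraph, as do those with $c>0$. By \cref{lem:thin}(b), each chosen patch has both signs within $w$ steps of its center, and both signs also occur outside it. So each of its concentric square cycles of radius between $w+1$ and $D$ contains both signs, and has an edge on which $c$ changes sign. But $Q$ has only $O(s)$ such edges, because each contributes a vertex to the section $Q\cap\{c=0\}$. This proves the claim.

By maximality, we can divide the triples containing $c$ into $O(s/D)$ \emph{groups}, each with its vertices in one patch of radius $2D$. Discard the groups with fewer than $m_cD/(Ks)$ triples. Over all $c$, this discards $O(xy/K)$ triples. By \cref{lem:thin}(c), each row or column of the patch holds at most a $1/\ell$ fraction of a remaining group, where
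\[
\ell=\frac{m_cD/(Ks)}{K^7m_c/\rho}=K^{31}.
\]
Sort each group by column, and call the triples in its middle third \emph{central}. It suffices to count the central triples.

Let $\tau$ be central. Name the wall of its column $bb'$, with the squares immediately to the left lying in facet $b$. Because $w=o(\ell)$, at least a quarter of the group lies more than $w$ columns to the left, and these triples occupy at least $\ell/4$ rows. The part of the boundary of a convex polygon on which $c<0$ is connected. So in each of these rows, \cref{lem:thin}(b) shows that $c$ dips toward $b$ at the vertex where the row crosses the column. Similarly, $c$ dips toward $b'$ at $\ell/4$ or more vertices of the column. We say that $\tau$ \emph{uses} each of the resulting $\Omega(\ell^2)$ pairs $(u,u')$, with $c$ dipping toward $b$ at $u$ and toward $b'$ at $u'$. The two vertices of a pair are within $4D$ steps on a $Y$-wall. There are thus $O(s^2D)$ possible pairs, including the choice of which facet is $b$.

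Suppose that triples $\tau$ and $\tau'$, with third members $c$ and $c'$, use the same pair, and that $v(\tau)$ and $v(\tau')$ are more than $2w$ steps apart on the wall $bb'$. The paths extending $w$ steps in both directions from these two vertices are then disjoint. Their sides belong to $X'$, so both paths lie on the boundary of the polygon $\Delta\cap P(X')\cap\{b=b'=0\}$. By \cref{lem:thin}(b), the part of this polygon with $c\le0$ is the convex hull of a portion of the first path. Likewise, the boundary points with $c'\le0$ all lie on the second path, so $c'>0$ on the first. Hence $c$ and $c'$ are nowhere both negative on the polygon, contradicting \cref{lem:obstruction}.

The triples that use a given pair are therefore assigned to $O(w)$ vertices. By \cref{lem:thin}(a), the number of central triples is
\[
\tO\left(s^2D\cdot w\cdot\frac{xy}{s^2}\cdot\frac1{\ell^2}\right)=\tO\bigl(xyK^{46+15-62}\bigr)=\tO(xy/K).\qedhere
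\]
\end{proof}

\begin{theorem}
\label{thm:cover}
In a simple four-dimensional polytope with $n$ facets, every family of edges with no two on the same wall has size $\tO(n^{2-\gamma})$. Consequently, the greedy cover has size $\tO(n^{2-\gamma})$.
\end{theorem}

\begin{proof}
We can add an enclosing simplex and perturb the constraints into general position without changing the combinatorial type. The bound on the family follows by summing \cref{lem:count} over the blocks of \cref{lem:blocks}. The greedy cover has three walls for each edge of such a family.
\end{proof}

\section{Analysis}

It remains to bound the work done by \cref{alg:cover,alg:arcs}.

\begin{lemma}
\label{lem:cover-time}
The expected running time and output size of \cref{alg:cover} are $\tO(n^{2-\gamma/4})$.
\end{lemma}

\begin{proof}
Let $\beta=(n/t)^{2-\gamma}$. By \cref{thm:cover}, the expected size of $E(R)$ is $\tO(\beta)$. By (F2) we may assume that all vertex lists have size $\tO(t)$, as the opposite event contributes $O(1)$ to the expectation. By \cref{lem:patch,lem:cover-grid}, step 3(a) outputs $\tO(t^2h^2\beta)$ pairs in expectation. Each run used in step 4 has at least $h$ vertices and lies in a patch, where it is adjacent to $O(1)$ parallel runs. It belongs to $O(1)$ collections, so step 4 outputs $\tO(t^2(n/t)^2/h)$ pairs in expectation.

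For step 3(b), define a \emph{turn} of a constraint $c\notin R$ to be a square with flat vertices in which $c$ changes sign on two adjacent sides. Let $c\in N(v)$, for a vertex $v$ used in this step. Then $c\notin R$, and $c$ changes sign within $2h$ steps of $v$ along both its row and its column. If the patch of radius $2h$ around $v$ had no turn, these changes would propagate across opposite sides of squares until they met in a square with four sign changes. This is impossible for an affine function on a convex polygon. So the total size of the sets $N(v)$ in question is $O(h^2)$ times the total number of turns.

Let $ab$ be a turn of $c$, with sign changes on the edges $aa'b$ and $abb'$. Consider $P(R\cup\{c\})$, with its own greedy cover marked. It has edges $cab$, $ca'b$, and $cab'$. One possibility is that $ab$, $a'b$, or $ab'$ is marked; each of these walls has at most five sides, one of them $c$. Otherwise, covering the three edges requires that both $ca$ and $cb$, or both $ca$ and $ca'$, or both $cb$ and $cb'$ are marked. Then one of the edges $cab$, $caa'$, and $cbb'$ lies on two marked walls of the facet $c$.

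Let $Z(U,c)$ count the objects of these two kinds in $P(U)$: marked walls with at most five sides, one of them $c$, and edges on two marked walls of $c$. Each such object accounts for $O(1)$ turns. By planarity, $\sum_{c\in U}Z(U,c)=O(|E(U)|)$. Independence of the sampling gives
\[
\mathbb E\sum_{c\notin R}Z(R\cup\{c\},c)=(t-1)\,\mathbb E\sum_{c\in R\setminus S_0}Z(R,c)=\tO(t\beta).
\]
So step 3(b) also outputs $\tO(t^2h^2\beta)$ pairs in expectation. The total is $\tO(t^2h^2\beta+n^2/h)=\tO(n^{2-\gamma/4})$. By (F3), the rest of the algorithm takes expected time $\tO(n^2/t+h^2(n/t)^2)=\tO(n^{7/4})$.
\end{proof}

\begin{lemma}
\label{lem:components}
If $E$ is the set of walls marked by \cref{alg:arcs}, then the nonempty arcs form $O(|E|)$ components.
\end{lemma}

\begin{proof}
An arc has at most one link through each of its two facets, so the components are paths and cycles. To bound the paths, fix a facet $a$ with $d$ marked walls. We show that $O(d)$ of its arcs have no link through $a$.

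By planarity, $O(d)$ arcs have an end that is marked in $\Gamma_a$. Let $G$ be the bipartite subgraph of $\Gamma_a$ joining its $d$ marked vertices to its $d'$ sampled unmarked vertices, drawn as in \cref{lem:twins}. Every other arc corresponds to an angle of a face of $G$. By \cref{lem:two-marked}, $G$ has $e\ge2d'$ edges, and if $d'>0$ its faces have length at least four. By Euler's formula, the sum over faces of the length minus four is at most $4(d+d')-2e\le4d$. So the faces of length greater than four have $O(d)$ angles in total. A face of length four that contains the angle of an arc is bounded by a cycle $a'ba''b'$. At most $d$ such faces contain another vertex of $H_a$, and $O(d)$ contain an edge $a'a''$ of $H_a$. The rest are divided by an edge $bb'$ of $H_a$. Each of these supplies a link, unless $aa'$ or $aa''$ has only two sampled sides, which affects $O(d)$ faces.

Now consider a cycle of nonempty arcs. Let $b$ be one of their common ends, and let $c$ be the side next to $b$. At each link, through a facet $a$, the walls $ab$ and $ac$ are unmarked by \cref{lem:twins}, so $bc$ is marked. The two linked arcs begin at the two endpoints of the edge $abc$. Following the cycle therefore takes us around the whole boundary of $bc$. The cycle is determined by the ordered pair $(b,c)$, so there are at most $2|E|$ cycles.
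\end{proof}

\begin{theorem}
\label{thm:worst}
The relevant points of $n$ training points in $\R^3$ can be found by a randomized algorithm that is always correct and takes expected time $O(n^{2-8\varepsilon})$, where $\varepsilon=10^{-8}$.
\end{theorem}

\begin{proof}
Correctness is \cref{thm:correct}, and \cref{lem:cover-time} bounds the time for \cref{alg:cover}. We implement \cref{alg:arcs} using queries to $P(S)$. Each candidate pair is tested with one query, and an interior point of each facet is found with $O(1)$ queries. An edge on two marked walls of a facet $a$ corresponds to an edge of the convex hull of the marked vertices of $\Gamma_a$. We construct these hulls and test their edges. By \cref{lem:cover-grid}, step 1 increases the number of marked walls by only a constant factor, so the expected size of $E$ is $\tO(n^{2-\gamma/4})$.

Each sampled facet is an intersection of halfspaces in three dimensions. Constructing these facets, the arcs, the hulls $H_a$, and the links takes expected time $\tO(n^2/\lambda+|E|)$. With high probability no wall has more than $O(\lambda\log n)$ consecutive unsampled sides. By \cref{lem:components}, the traversals then use $\tO(\lambda|E|)$ queries, plus $O(1)$ for each empty arc. The expected total number of queries is
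\[
\tO\bigl(\lambda n^{2-\gamma/4}+n^2/\lambda\bigr)=\tO(n^{2-\gamma/8}).
\]
Apply (F5) with $M=n^{2-\gamma/12}$. The preprocessing and the queries take expected time $O(n^{2-\gamma/12+2\eta})$. Since $\gamma/12>8\varepsilon$, a small enough $\eta$ gives the result, including the logarithmic factor for reducing to two classes.
\end{proof}

To obtain an output-sensitive bound, we combine \cref{thm:worst} with a routine treatment of small $k$. This uses the search of Eppstein and Flores-Velazco~\cite{Epp,Flo}, implemented by Chan's technique of grouping and ray shooting~\cite{Cha}.

\begin{theorem}
\label{thm:sensitive}
The $k$ relevant points of $n$ training points in $\R^3$ can be found in expected time $O(nk^{1-\varepsilon})$, where $\varepsilon=10^{-8}$.
\end{theorem}

\begin{proof}
Assume first that there are two classes. Let $V(p)$ be the Voronoi cell of $p$ with respect to the opposite class, and call the points defining its walls the \emph{neighbors} of $p$. Start at any point, find its neighbors, and repeat for every new neighbor found. We recall why this finds exactly the relevant points, even for degenerate inputs. If $q$ is a neighbor of $p$, then $p$ cuts the cell that $q$ has within its own class, so $q$ is relevant. Conversely, let $\xi$ be interior to a Voronoi wall between points $q,q'$ of different classes, and let $p$ be a processed point nearest to $\xi$. All neighbors of $p$ are processed, so $\xi\in V(p)$. Then $p$ is as close to $\xi$ as $q$ and $q'$ are, so it is one of them, and each of $q,q'$ is found as a neighbor of the other.

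We try the guesses $\kappa=2,4,8,\dots$ for $k$, setting $m=\kappa^{1+6\varepsilon}$. If $n<m$, we apply \cref{thm:worst}, in expected time $O(nm^{1-8\varepsilon})=O(n\kappa^{1-2\varepsilon})$. Otherwise, we divide each class into $O(n/m)$ batches of at most $m$ points, and preprocess the lifted constraints of each batch by (F5), with $M=\kappa^{2+4\varepsilon}$.

The cell $V(p)$ is the projection of the section, by $f_p=0$, of the lifted polyhedron of the opposite class. After clipping it to a large box, we trace it by gift wrapping, with $O(1)$ rays per edge. Degeneracies are resolved by perturbing the rays: a perturbed ray from $p$ hits the interior of a wall, and each wall is defined by only one point. Each ray is shot in every batch of the opposite class. If $\kappa\ge k$, the search processes at most $\kappa+1$ cells, each of size $O(\kappa)$. We therefore abandon the guess after $O(\kappa^2)$ rays. The time for a guess is
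\[
O\bigl((n/m)\,\kappa^{2+4\varepsilon+3\eta}\bigr)=O(n\kappa^{1-2\varepsilon+3\eta}).
\]
The last guess is less than $2k$. Summing over the guesses and over the $O(\log k)$ two-class instances, with $\eta$ small enough, gives the stated bound.
\end{proof}

\end{document}
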